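# Minimax Regret for Finite-Armed Stochastic Linear Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic linear bandits in which each of $T$ rounds offers $K$ arms with features in $\mathbb R^d$, and the payoffs have only a bounded moment of order $1+\epsilon$, where $\epsilon\in(0,1]$. Up to logarithmic factors, the minimax regret was known to lie between $d^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$ and $d^{\frac12}T^{\frac1{1+\epsilon}}$. We show that for $\epsilon<1$ neither bound is tight in general. Once $T$ exceeds a polynomial in $d$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{d^{\frac{\epsilon}{1+\epsilon}}K^{\frac{\epsilon(1-\epsilon)}{(1+\epsilon)^2}},\ d^{\frac12}\Big\}\,T^{\frac1{1+\epsilon}}\Big).$$
The upper bound comes from an exponential-time algorithm that learns a sparse correction for the bias of truncation. A polynomial-time variant also improves the earlier bound when $K\ll d$. The lower bound further determines the rate for fixed finite action sets, and for $\epsilon<1/3$ it refutes a conjecture of Tajdini, Scarlett and Jamieson.

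## 1 Introduction

Bandit problems model repeated decisions in which only the outcome of the chosen action is seen. When actions come with side information, a standard model is the stochastic linear bandit (SLB) [Auer, 2002; Chu et al., 2011]. In round $t$ the learner sees features $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, picks an arm $a_t$, and receives its payoff. The payoff $r_{t,a}$ of arm $a$ has mean
$$\mu_{t,a}=x_{t,a}^\top\theta_*$$
for an unknown $\theta_*\in\mathbb R^d$. Performance is measured by the regret
$$R(T)=\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,a_t}\Big).$$

Payoffs such as asset returns or network delays may have infinite variance. Assuming only a moment of order $1+\epsilon$, Xue et al. [2020] proved an upper bound of $\widetilde O(d^{\frac12}T^{\frac1{1+\epsilon}})$ and a lower bound of $\Omega(d^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$, and left the dependence on $d$ open. Later work refined the logarithmic dependence on $K$ but kept both exponents of $d$ [Tajdini et al., 2025; Zhao et al., 2025]. Wu et al. [2026] still record the gap as open.

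We close this gap. Unlike the finite-variance rate, the answer depends polynomially on $K$. Our contributions are the following.

- We give an algorithm with regret $\widetilde O\big(\min\{d^{\frac{\epsilon}{1+\epsilon}}K^{\frac{\epsilon(1-\epsilon)}{(1+\epsilon)^2}},d^{\frac12}\}T^{\frac1{1+\epsilon}}\big)$ (Theorem 2). For every $\epsilon<1$, this improves on Xue et al. by a polynomial factor when $K$ is polynomially smaller than $d^{\frac{1+\epsilon}{2\epsilon}}$.
- We give a polynomial-time algorithm with regret $\widetilde O\big(d^{\frac{\epsilon}{1+\epsilon}}\min\{K,d\}^{\frac{1-\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$ (Theorem 1).
- We prove a lower bound that matches Theorem 2 up to logarithmic factors, for all $d$ and $K$ and each fixed $\epsilon$ (Theorem 3). It also shows that the rate for a fixed action set is $\widetilde\Theta\big(\min\{K^{\frac{\epsilon}{1+\epsilon}},d^{\frac12}\}T^{\frac1{1+\epsilon}}\big)$.

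## 2 Related Work

Throughout, $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon\ge2$, so $1/p+1/q=1$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $\operatorname{clip}_c(z)=\max\{-c,\min\{c,z\}\}$. A tilde hides factors that are polylogarithmic in $d,K,T,1/\delta$ or depend only on $\epsilon$.

### 2.1 Bandit Learning with Light-Tailed Payoffs

For features fixed before play, Auer [2002] and Chu et al. [2011] obtain regret $\widetilde O(\sqrt{dT})$ by sorting the rounds into stages within which payoffs are independent. Li et al. [2019] sharpen the logarithmic factors. Our master algorithm uses this stage structure.

For adaptively chosen features and Gaussian noise, Jin [2026] shows that the rate is $K^{1/4}\sqrt{dT}$ when $K\le d$. His algorithm treats short sequences of "repairs" to a ridge estimate as experts, and trades the number of experts against their accuracy. That idea is the closest precedent for our second algorithm. Our corrections cancel truncation bias, where his cancel noise exploited by an adversary, and we construct and aggregate them differently.

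Truncation bias is a form of misspecification. Du et al. [2020] and Lattimore et al. [2020] use nearly orthogonal features to show that misspecification can be magnified by about $\sqrt d$. With $K$ arms, Foster and Rakhlin [2020] pay a factor $\sqrt K$. These two facts motivate Theorem 3 and Theorem 1, respectively.

### 2.2 Bandit Learning with Heavy-Tailed Payoffs

For $K$ unrelated arms, Bubeck et al. [2013] establish the rate $\widetilde\Theta(K^{1/q}T^{1/p})$. Medina and Yang [2016] introduced the linear problem, and Shao et al. [2018] reached $\widetilde O(dT^{1/p})$. Xue et al. [2020] reduced $d$ to $\sqrt d$ for finitely many arms. Their truncation algorithm writes each prediction as a weighted sum of past payoffs and truncates the summands. We use this device too.

For a fixed action set, Tajdini et al. [2025] prove an upper bound of order $\sqrt d(\log K)^{1/q}T^{1/p}$ and a lower bound of order $(d\log K)^{1/q}T^{1/p}$, up to other logarithms. For infinite sets their bounds are $d^{1/2+1/q}T^{1/p}$ and $d^{2/q}T^{1/p}$, and they conjecture that the latter is the minimax rate for general action sets. Zhao et al. [2025] extend the finite-action upper bound to adversarial losses.

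## 3 Algorithms

Let $K,T\ge2$. An instance consists of $\theta_*$, the features $x_{t,a}$ and the payoff laws $\nu_{t,a}$, all fixed before play. This oblivious model is the one in which the stage-based analyses cited above apply. The payoff in round $t$ is a fresh draw from $\nu_{t,a_t}$. We assume
$$\|x_{t,a}\|\le1,\qquad\|\theta_*\|\le1,\qquad \mathbb E|r_{t,a}|^{p}\le1. \tag{1}$$
If instead the raw or the central $p$-th moment is at most $v$, dividing the payoffs by $1+v^{1/p}$ gives (1). Our upper bounds then hold with this extra factor, so they cover both moment conditions of Xue et al. We abbreviate $x_i=x_{i,a_i}$ and $r_i=r_{i,a_i}$.

Both algorithms take a confidence level $\delta\in(0,1)$ and a parameter $\rho\ge1$. Define
$$\ell=\ln(2T+1),\quad L=\ln\frac{4KT^2}{\delta},\quad D=2d\ell,\quad \Delta=\Big(\frac{DL\rho^{q-2}}{T}\Big)^{1/q},\quad \tau=\Big(\frac\rho\Delta\Big)^{1/\epsilon}.$$
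Our target is regret $O(\ell T\Delta)$. If $\Delta>1/2$, any policy has $R(T)\le 2T\le4T\Delta$, so we assume $\Delta\le1/2$. There are $S=\lfloor\log_2(1/\Delta)\rfloor$ stages. Stage $s\in\{1,\dots,S\}$ has a sampling rate, an accuracy and a width threshold:
$$\gamma_s=2^{s-S},\qquad \Delta_s=\Delta/\gamma_s,\qquad w_s=\sqrt{D/T}\,/\gamma_s .$$
Since $(1-\epsilon)/\epsilon=q-2$, direct substitution gives
$$\tau^{-\epsilon}=\Delta/\rho,\qquad \tau^{1-\epsilon}w_s^2=\Delta_s^2/L,\qquad T\tau^{-p}=DL/\rho^2. \tag{2}$$

### 3.1 Basic Algorithms

A basic algorithm predicts the mean payoffs within one stage $s$. Clipping a payoff at $\tau$ makes its variance finite but introduces a bias of up to $\Delta/\rho$. Least squares may magnify this bias by $\sqrt D$ at a given arm. Guarding against this at every arm requires $\rho=\sqrt D$, which yields the known $\sqrt d$ rate. We take $\rho$ smaller, allow some predictions to be wrong, and bound how often this happens.

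#### Double Clipping

Let $\Psi$ be a set of past rounds and $A=I_d+\sum_{i\in\Psi}x_ix_i^\top$. For a feature $x$ and responses $Y=(Y_i)_{i\in\Psi}$, set
$$\beta_i=x^\top A^{-1}x_i,\qquad F_s(x;Y)=\operatorname{clip}_1\Big(\sum_{i\in\Psi}\operatorname{clip}_{\Delta_s/L}(\beta_iY_i)\Big).$$
The basic algorithm through double clipping (BDC) predicts $m_{t,a}=F_s(x_{t,a};Y)$ with $Y_i=\operatorname{clip}_\tau(r_i)$.

**Proposition 1.** *Fix $\Psi$, the vectors $x_i$, and $x$ with $\|x\|\le1$ and $\|x\|_{A^{-1}}\le w_s$. Let the $Y_i$ be independent with $\mathbb EY_i^2\le4\tau^{1-\epsilon}$. With probability at least $1-2e^{-L}$,*
$$|F_s(x;Y)-x^\top\theta_*|\le6\Delta_s+\Big|\sum_{i\in\Psi}\beta_i\,(x_i^\top\theta_*-\mathbb EY_i)\Big|.$$

**Remark.** The last term vanishes for unbiased responses. Someone who knew the payoff laws could make the clipped payoffs unbiased by adding $\pm\tau$ to a few of them at random. By (2), the expected number of additions would be at most $DL/\rho^2$. The next algorithm searches over all such corrections.

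#### Weighted Median

Let $\Xi$ be the set of vectors in $\{-1,0,1\}^T$ with at most $k$ nonzero entries. We call its elements *experts*. Expert $\xi$ predicts
$$f^\xi_{t,a}=F_s(x_{t,a};Y^\xi),\qquad Y^\xi_i=\operatorname{clip}_\tau(r_i)+\tau\xi_i .$$

> **Algorithm 1: Basic algorithm through Weighted Median (BWM)**
>
> Keep a distribution $P$ on $\Xi$, initially uniform. Let $\kappa=\Delta_s^{1-q}$.
>
> **Predict.** For arm $a$, output the smallest $m_{t,a}$ with $P\{\xi:f^\xi_{t,a}\le m_{t,a}\}\ge1/2$.
>
> **Update.** Given a played arm with predictions $f^\xi$, median $m$ and payoff $r$, define for $\sigma\in\{+1,-1\}$
> $$U_\sigma=\{\xi:\sigma(f^\xi-m)>16\Delta_s\},\qquad V_\sigma=\{\xi:\sigma(f^\xi-m)\le0\},$$
> $$g_\sigma(\xi)=P(V_\sigma)\mathbf 1\{\xi\in U_\sigma\}-P(U_\sigma)\mathbf 1\{\xi\in V_\sigma\},$$
> $$Z_\sigma=\sigma(\operatorname{clip}_\kappa(r)-m)-8\Delta_s .$$
> Multiply each $P(\xi)$ by $1+X(\xi)$, where $X(\xi)=\frac1{288\kappa}\sum_\sigma g_\sigma(\xi)Z_\sigma$.

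The update is a bet between the experts far from the median on one side and the half on the other side. We have $\sum_\xi P(\xi)g_\sigma(\xi)=0$. Since $\Delta_s\le1/2$ and $\kappa\ge1$, we also have $|Z_\sigma|\le6\kappa$, so $|X(\xi)|\le1/24$. Hence $P$ remains a positive probability distribution.

**Proposition 2.** *Let $(\mathcal H_t)$ be a filtration such that the outcome of round $t$ is $\mathcal H_{t+1}$-measurable. Let $B_t$ be a possibly empty set of at most $K$ arms, with predictions $f^\xi_{t,a}\in[-1,1]$, all $\mathcal H_t$-measurable. Suppose that when $B_t\neq\emptyset$, with conditional probability $\gamma_s$ a uniformly random arm of $B_t$ is played and $P$ is updated, and that $P$ changes at no other time.*

*Then, with probability at least $1-e^{-L}$, the following holds. If some $\xi$ satisfies $|f^\xi_{t,a}-\mu_{t,a}|\le6\Delta_s$ for all $t$ and all $a\in B_t$, then*
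$$\#\big\{t:\ |m_{t,a}-\mu_{t,a}|>22\Delta_s\text{ for some }a\in B_t\big\}\le\frac{1152\,K\,(2\ln|\Xi|+L)}{\gamma_s\Delta_s^q}.$$

**Remark.** This is a mistake bound in the tradition of weighted majority [Littlestone and Warmuth, 1994] and its noisy-label version [Ben-David et al., 2009]. The good expert need only be approximately correct, and it may be chosen in hindsight.

### 3.2 Master Algorithm

Each stage $s$ runs its own copy of a basic algorithm on its own index set $\Psi^s$, with matrix $A^s=I_d+\sum_{i\in\Psi^s}x_ix_i^\top$. The main change from the master algorithm of Chu et al. [2011] is Step 2. It samples arms that already look well estimated, so that biased predictions are exposed.

> **Algorithm 2: Master Algorithm (SupBDC and SupBWM)**
>
> Start with all $\Psi^s$ empty. In round $t$, set $\mathcal A_1=\{1,\dots,K\}$ and do the following for $s=1,2,\dots$ until the round ends.
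>
> 1. If some $a\in\mathcal A_s$ has $\|x_{t,a}\|_{(A^s)^{-1}}>w_s$, play the first such arm, add $t$ to $\Psi^s$, and end the round.
> 2. Otherwise, get $m_{t,a}$ for $a\in\mathcal A_s$ from the basic algorithm of stage $s$. With probability $\gamma_s$, play a uniformly random arm of $\mathcal A_s$, update this stage's weights if BWM is used, add $t$ to $\Psi^s$, and end the round.
> 3. If the round has not ended, set $\mathcal A_{s+1}=\{a\in\mathcal A_s:\ m_{t,a}\ge\max_{a'\in\mathcal A_s}m_{t,a'}-44\Delta_s\}$.

Since $\gamma_S=1$, every round ends by stage $S$.

**Theorem 1.** *Assume (1) and run SupBDC with $\rho=\sqrt{\min\{K,D\}}$. With probability at least $1-\delta$,*
$$R(T)\le1232\,\ell\,(DL)^{\frac1q}\min\{K,D\}^{\frac12-\frac1q}\,T^{\frac1p}.$$

**Remark.** SupBDC runs in time polynomial in $d,K,T$. For $K\le d$ it improves on Xue et al. [2020] by a factor $(d/K)^{\frac{1-\epsilon}{2(1+\epsilon)}}$, up to logarithms. For constant $K$ it already matches their lower bound.

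**Theorem 2.** *Assume (1). If $K\ell\le D^{q/2}$, run SupBWM with $\rho=(K\ell)^{1/q}$ and $k=\lfloor3DL/\rho^2\rfloor$. Otherwise run the algorithm of Theorem 1. There is an absolute constant $C$ such that, with probability at least $1-\delta$,*
$$R(T)\le C\,\ell\,(DL)^{\frac1q}\min\{K\ell,D^{q/2}\}^{\frac{q-2}{q^2}}\,T^{\frac1p}.$$

**Remark.** Since $\frac{q-2}{q^2}=\frac{\epsilon(1-\epsilon)}{(1+\epsilon)^2}$, this is the rate stated in the abstract. Taking $\delta=1/T$ gives the same order in expectation. For example, when $\epsilon=1/3$ and $K=d$, the earlier bounds were $d^{1/4}T^{3/4}$ and $d^{1/2}T^{3/4}$, and the true rate is $d^{3/8}T^{3/4}$. SupBWM stores up to $(2T+1)^k$ weights per stage, so it is not computationally efficient. At $\epsilon=1$ the earlier bounds already match up to logarithms, and we claim no improvement.

## 4 Lower Bound

The next theorem shows that the exponents of $d$, $K$ and $T$ in Theorem 2 are optimal.

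**Theorem 3.** *Let $d\ge1$, $K\ge2$ and $T\ge2d^{1+q/2}$. For every algorithm, the following hold.*

*(i) There is an instance satisfying (1) on which*
$$\mathbb E R(T)\ge\frac1{1200\sqrt q}\;d^{\frac1q}\min\{K,d^{q/2}\}^{\frac{q-2}{q^2}}\,T^{\frac1p}.$$

*(ii) There is an instance satisfying (1), whose features and payoff laws do not depend on $t$, on which*
$$\mathbb E R(T)\ge\frac1{1200\sqrt q}\;\min\{K^{\frac1q},\sqrt d\}\,T^{\frac1p}.$$

*In both instances the central $p$-th moments are also at most $1$.*

**Remark.** Part (ii) is matched by the better of Theorem 1 and the $\widetilde O(K^{1/q}T^{1/p})$ bound of Bubeck et al. [2013]. For a fixed action set, linear structure therefore gives no polynomial gain in the worst case until $K$ reaches $d^{q/2}$.

With $K=\lceil d^{q/2}\rceil$, part (ii) gives regret of order $\sqrt d\,T^{1/p}$. For $\epsilon<1/3$ this exceeds the rate $d^{\frac{2\epsilon}{1+\epsilon}}T^{1/p}$ conjectured by Tajdini et al. [2025]. As in their lower bounds and that of Xue et al., the noise law depends on the arm.

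## 5 Analysis

We first collect some elementary facts. The parameters satisfy
$$L\ge2,\quad\tau\ge1,\quad S\le\min\{\ell,T\},\quad\tfrac14<\Delta_1\le\tfrac12,\quad w_s\le\Delta_s/\sqrt2,\quad\gamma_s^2T\ge DL. \tag{3}$$
The bound on $S$ follows from $\Delta\ge T^{-1/2}$, and the bound on $w_s$ from (2). The last inequality holds because $\gamma_s^2\ge\Delta^2\ge\Delta^q$.

For $c>0$ we have $|z-\operatorname{clip}_c(z)|\le|z|^pc^{-\epsilon}$ and $\operatorname{clip}_c(z)^2\le|z|^pc^{1-\epsilon}$. So if $\mathbb E|r|^p\le1$, then
$$|\mathbb Er-\mathbb E\operatorname{clip}_c(r)|\le c^{-\epsilon},\qquad\mathbb E\big[\operatorname{clip}_c(r)^2\big]\le c^{1-\epsilon}. \tag{4}$$

If $N$ is a sum of independent Bernoulli variables with $\mathbb EN\le h$, then $\mathbb Ee^N\le e^{(e-1)h}$. Hence
$$\mathbb P\{N>2h+L\}\le e^{-L}. \tag{5}$$

### 5.1 Proof of Proposition 1

We have
$$\sum_i\beta_i^2=x^\top A^{-1}(A-I_d)A^{-1}x\le w_s^2. \tag{6}$$
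Let $W_i=\beta_iY_i$ and $c=\Delta_s/L$. By (2) and (6), $\sum_i\mathbb EW_i^2\le4\Delta_s^2/L$. Since $|z-\operatorname{clip}_c(z)|\le z^2/(4c)$,
$$\sum_i|\mathbb EW_i-\mathbb E\operatorname{clip}_c(W_i)|\le\Delta_s .$$

Bernstein's inequality states that a sum of independent centered variables, each bounded by $b$ and with total variance at most $\Sigma$, exceeds $\sqrt{2\Sigma L}+2bL/3$ in absolute value with probability at most $2e^{-L}$. We take $b=2c$ and $\Sigma=4\Delta_s^2/L$. With probability at least $1-2e^{-L}$,
$$\Big|\sum_i\big(\operatorname{clip}_c(W_i)-\mathbb E\operatorname{clip}_c(W_i)\big)\Big|\le\big(\sqrt8+\tfrac43\big)\Delta_s .$$

The regularization contributes
$$\Big|x^\top\theta_*-\sum_i\beta_ix_i^\top\theta_*\Big|=|x^\top A^{-1}\theta_*|\le w_s\le\Delta_s/\sqrt2 .$$
These three bounds sum to less than $6\Delta_s$. What remains is $\sum_i\beta_i(x_i^\top\theta_*-\mathbb EY_i)$. The outer clipping cannot increase the error, because $|x^\top\theta_*|\le1$. ∎

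### 5.2 Proof of Theorem 1

We say that a round is *scored* at stage $s$ if it reaches Step 2 of that stage. It is a *mistake* at stage $s$ if it is scored and $|m_{t,a}-\mu_{t,a}|>22\Delta_s$ for some $a\in\mathcal A_s$. Let $M_s$ be the number of mistakes at stage $s$, and let $\Psi^s_t$ and $A^s_t$ be the values of $\Psi^s$ and $A^s$ at the start of round $t$.

The next two lemmas hold for both algorithms. The first adapts the independence argument of Auer [2002].

**Lemma 1.** *The process can be realized so that, for each $s$, there is a $\sigma$-field $\mathcal G_s$ with two properties.*

*(a) The sets $\Psi^s_t$, the arms played in them, the rounds scored at stage $s$ and their sets $\mathcal A_s$ are $\mathcal G_s$-measurable.*

*(b) Given $\mathcal G_s$, the payoffs $r_i$, $i\in\Psi^s_{T+1}$, are independent with laws $\nu_{i,a_i}$.*

**Proof.** Draw in advance independent variables $r^s_{t,a}\sim\nu_{t,a}$, forming one table for each stage. For each pair $(t,s)$, also draw an independent seed for the random choices in Step 2. If round $t$ ends at stage $s$, reveal $r^s_{t,a_t}$. The stage and the arm are determined before any entry of round $t$ is read, so the process has the correct law.

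Let $\mathcal G_s$ be generated by all seeds and by the tables of stages $1,\dots,s-1$. Each stage reads only its own table. By induction on $t$, the whole evolution of stages $1,\dots,s-1$ is $\mathcal G_s$-measurable. This includes which rounds reach stage $s$ and with which sets $\mathcal A_s$.

Whether stage $s$ scores a round, whether it ends the round, and which arm it plays depend only on $\mathcal A_s$, the current features, $A^s_t$ and the seed. A second induction on $t$ gives (a). The table of stage $s$ is independent of $\mathcal G_s$, which gives (b). ∎

**Lemma 2.** *With probability at least $1-Se^{-L}$,*
$$R(T)\le176\sum_{s=1}^S\Delta_s\,(4\gamma_sT+M_s).$$

**Proof.** We first bound $|\Psi^s_{T+1}|$. A round ending in Step 1 multiplies $\det A^s$ by at least $1+w_s^2\ge e^{w_s^2/2}$. No round decreases the determinant, and it never exceeds $(1+T)^d\le e^{D/2}$. So at most $D/w_s^2=\gamma_s^2T\le\gamma_sT$ rounds end in Step 1 of stage $s$.

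The number of rounds ending in Step 2 is at most the number of successes among $T$ independent coins of bias $\gamma_s$. By (5) and (3), this is at most $2\gamma_sT+L\le3\gamma_sT$, except with probability $e^{-L}$. Thus $|\Psi^s_{T+1}|\le4\gamma_sT$.

Now fix a round. Suppose that $\mathcal A_s$ contains an optimal arm and that the round passes stage $s$ without a mistake. All predictions are then within $22\Delta_s$ of the means. Hence the optimal arm survives Step 3, and every survivor has gap at most $88\Delta_s=176\Delta_{s+1}$. At stage 1 all gaps are at most $2\le176\Delta_1$.

Charge the round to the first stage $s$ at which it either ends or is a mistake. The arm finally played lies in $\mathcal A_s$, so its gap is at most $176\Delta_s$. At most $|\Psi^s_{T+1}|+M_s$ rounds are charged to stage $s$. ∎

**Proof of Theorem 1.** Fix $s$. Let $\mathcal H_t$ be generated by the history before round $t$ and the round-$t$ seeds of the stages below $s$. For $i\in\Psi^s_{T+1}$ define
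$$b_i=\mu_{i,a_i}-\int\operatorname{clip}_\tau\,d\nu_{i,a_i},\qquad\text{so that}\qquad|b_i|\le\tau^{-\epsilon}=\Delta/\rho \tag{7}$$
by (4). Let $u_t=(A^s_t)^{-1}\sum_{i\in\Psi^s_t}b_ix_i$.

Condition on $\mathcal G_s$ and apply Proposition 1 to each scored round and each of its active arms. Except with probability $2KTe^{-L}$, all these pairs satisfy
$$|m_{t,a}-\mu_{t,a}|\le6\Delta_s+|x_{t,a}^\top u_t| .$$
Call an active arm of a scored round *biased* if $|x_{t,a}^\top u_t|>3\Delta_s$. Let $I_t$ indicate that round $t$ has a biased arm. Then $M_s\le\sum_tI_t$.

*Case $K\ge D$.* Here $\rho=\sqrt D$. By Cauchy–Schwarz, (6) and (7), every active arm of a scored round satisfies
$$|x_{t,a}^\top u_t|=\Big|\sum_i\beta_ib_i\Big|\le w_s\sqrt T\,\Delta/\rho=\Delta_s .$$
So $M_s=0$.

*Case $K<D$.* Here $\rho=\sqrt K$. Let $I'_t$ indicate that a biased arm is played in Step 2 of stage $s$. The variable $I_t$ is $\mathcal H_t$-measurable and $\mathbb P\{I'_t=1\mid\mathcal H_t\}\ge\gamma_sI_t/K$. Hence $\mathbb E[e^{-I_t'}\mid\mathcal H_t]\le e^{-\gamma_sI_t/(2K)}$. Iterating over $t$ and applying Markov's inequality gives, except with probability $e^{-L}$,
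$$\sum_tI_t\le\frac{2K}{\gamma_s}\Big(\sum_tI'_t+L\Big). \tag{8}$$

To bound $\sum_tI_t'$ we use the usual potential of recursive least squares,
$$\Phi_t=\min_u\Big\{\|u\|^2+\sum_{i\in\Psi^s_t}(b_i-x_i^\top u)^2\Big\}.$$
The expression in braces equals $\Phi_t+\|u-u_t\|_{A^s_t}^2$. So when $t$ joins $\Psi^s$,
$$\Phi_{t+1}-\Phi_t=\frac{(b_t-x_t^\top u_t)^2}{1+\|x_t\|^2_{(A^s_t)^{-1}}}\ge0 .$$
If $I'_t=1$, the numerator is at least $(2\Delta_s)^2$ and the denominator is at most $2$. Also $\Phi_1=0$, and taking $u=0$ shows $\Phi_{T+1}\le T\Delta^2/K$. Therefore $\sum_tI'_t\le\gamma_s^2T/(2K)$. By (3) we have $KL\le DL\le\gamma_s^2T$, so (8) gives $M_s\le3\gamma_sT$.

In both cases, Lemma 2 and $\gamma_s\Delta_s=\Delta$ give
$$R(T)\le176\cdot7\,ST\Delta\le1232\,\ell\,(DL)^{1/q}\rho^{1-2/q}\,T^{1/p}.$$
The total failure probability is at most $S(2KT+2)e^{-L}\le\delta$. ∎

### 5.3 Proof of Proposition 2

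*One update.* Condition on $\mathcal H_t$ and on the arm played, whose mean is $\mu$. Let $y=\operatorname{clip}_\kappa(r)$. Since $\kappa^{-\epsilon}=\Delta_s$, (4) gives $|\mathbb Ey-\mu|\le\Delta_s$ and $\mathbb Ey^2\le\kappa\Delta_s$.

Let $\xi$ satisfy $|f^\xi-\mu|\le6\Delta_s$, so that $|f^\xi-\mathbb Ey|\le7\Delta_s$. Every bet in which $\xi$ takes part favors it:

- If $\xi\in U_\sigma$, then $g_\sigma(\xi)\ge0$ and $\mathbb EZ_\sigma\ge(16-7-8)\Delta_s=\Delta_s$.
- If $\xi\in V_\sigma$, then $g_\sigma(\xi)\le0$ and $\mathbb EZ_\sigma\le(7-8)\Delta_s=-\Delta_s$.
- Otherwise $g_\sigma(\xi)=0$.

Write $G=\sum_\sigma|g_\sigma(\xi)|\le2$ and $X=X(\xi)$. Since $\Delta_s/\kappa=\Delta_s^q$, we get $\mathbb EX\ge G\Delta_s^q/288$.

Next, $|Z_\sigma|\le|y|+5$ and $\kappa\Delta_s=\Delta_s^{2-q}\ge1$. So $\mathbb E(|y|+5)^2\le36\kappa\Delta_s$, and
$$\mathbb EX^2\le\frac{36\,G^2\kappa\Delta_s}{(288\kappa)^2}\le\frac{G\Delta_s^q}{1152}.$$
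For $|X|\le1/2$ we have $(1+X)^{-1}\le1-X+2X^2$. Hence
$$\mathbb E\big[(1+X)^{-1}\big]\le1-G\Delta_s^q/576. \tag{9}$$
If moreover $|m-\mu|>22\Delta_s$, then $|f^\xi-m|>16\Delta_s$, so $\xi\in U_\sigma$ for some $\sigma$. In that case $G\ge P(V_\sigma)\ge1/2$, because $m$ is a median.

*All rounds.* Let $P_t$ be the weights at the start of round $t$. Let $E_t$ indicate that $|m_{t,a}-\mu_{t,a}|>22\Delta_s$ for some $a\in B_t$. For each $\xi$, let $\zeta_\xi$ be the first round in which $|f^\xi_{t,a}-\mu_{t,a}|>6\Delta_s$ for some $a\in B_t$, or $T+1$ if there is none. Both $E_t$ and the event $\{t<\zeta_\xi\}$ are $\mathcal H_t$-measurable.

Set $\lambda=\gamma_s\Delta_s^q/(1152K)$. Each arm of $B_t$ is used for an update with probability at least $\gamma_s/K$. So on $\{t<\zeta_\xi\}$, (9) gives
$$\mathbb E\Big[\frac{P_t(\xi)}{P_{t+1}(\xi)}\,\Big|\,\mathcal H_t\Big]\le1-\lambda E_t\le e^{-\lambda E_t}.$$
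Therefore
$$W(\xi)=\prod_{t<\zeta_\xi}e^{\lambda E_t}\frac{P_t(\xi)}{P_{t+1}(\xi)}$$
has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-L}$ we have $W(\xi)\le|\Xi|e^L$ for all $\xi$ simultaneously.

If $\zeta_\xi=T+1$, the product telescopes. Since $P_1(\xi)=1/|\Xi|$ and $P_{T+1}(\xi)\le1$, we get $W(\xi)\ge e^{\lambda\sum_tE_t}/|\Xi|$. Thus $\lambda\sum_tE_t\le2\ln|\Xi|+L$. ∎

### 5.4 Proof of Theorem 2

If $K\ell>D^{q/2}$, the claim follows from Theorem 1, since $\min\{K,D\}^{1/2-1/q}\le(D^{q/2})^{(q-2)/q^2}$. So assume $\rho^q=K\ell\le D^{q/2}$. Let $h=DL/\rho^2$. Then $h\ge L$ and $k=\lfloor3h\rfloor$. Fix a stage $s$.

*An accurate expert exists.* The biases $b_i$ in (7) are $\mathcal G_s$-measurable. For the analysis only, draw a random vector $\xi$ whose coordinates, given $\mathcal G_s$, are independent of each other and of all payoffs. For $i\in\Psi^s_{T+1}$, let $\xi_i=\operatorname{sign}(b_i)$ with probability $|b_i|/\tau\le\tau^{-p}\le1$, and $\xi_i=0$ otherwise. All other coordinates are zero.

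By (2), the expected number of nonzero coordinates is at most $T\tau^{-p}=h$. By (5) and $h\ge L$, we have $\xi\in\Xi$ except with probability $e^{-L}$.

Given $\mathcal G_s$, the responses $Y^\xi_i=\operatorname{clip}_\tau(r_i)+\tau\xi_i$ are independent by Lemma 1. Their means are exactly $x_i^\top\theta_*$. Their second moments are at most $2\tau^{1-\epsilon}+2\tau^{2-p}=4\tau^{1-\epsilon}$. By Proposition 1 and a union bound, except with probability $2KTe^{-L}$,
$$|f^\xi_{t,a}-\mu_{t,a}|\le6\Delta_s\quad\text{for all rounds $t$ scored at stage $s$ and all }a\in\mathcal A_s. \tag{10}$$
The event that *some* element of $\Xi$ satisfies (10) does not involve the auxiliary draw. We have shown that it has probability at least $1-(2KT+1)e^{-L}$.

*Mistakes are rare.* Apply Proposition 2 with the filtration $\mathcal H_t$ of Section 5.2. Take $B_t=\mathcal A_s$ if round $t$ is scored at stage $s$, and $B_t=\emptyset$ otherwise.

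Since $|\Xi|\le(2T+1)^k$, we have $2\ln|\Xi|+L\le7h\ell$. The choice of $\rho$ gives $Kh\ell=DL\rho^{q-2}=T\Delta^q$. When an accurate expert exists and the event of Proposition 2 holds,
$$M_s\le\frac{8064\,T\Delta^q}{\gamma_s\Delta_s^q}=8064\,\gamma_s^{q-1}T\le8064\,\gamma_sT,$$
where the last step uses $q\ge2$.

Lemma 2 now yields
$$R(T)\le176\cdot8068\,ST\Delta\le C\,\ell\,(DL)^{1/q}(K\ell)^{(q-2)/q^2}\,T^{1/p}.$$
The total failure probability is at most $S(2KT+3)e^{-L}\le\delta$. ∎

### 5.5 Proof of Theorem 3

Under (1), a payoff with mean $\mu$ can be zero except with probability of order $|\mu|^q$. Small correlations between arms therefore reveal little, as long as their $q$-th powers have a bounded sum.

Call unit vectors $z_1,\dots,z_n\in\mathbb R^m$ *spread* if
$$z_a^\top z_b\le\tfrac12\ \text{ for all }a\ne b,\qquad\sum_{b=1}^n|z_a^\top z_b|^q\le2\ \text{ for all }a .$$
The following two lemmas are proved in Section 5.6.

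**Lemma 3.** *If $m\ge16qn^{2/q}$, then $\mathbb R^m$ contains $n$ spread vectors.*

**Lemma 4.** *Suppose that $\mathbb R^m$ contains $n$ spread vectors, where $2\le n\le K$. Let $J\ge1$ be an integer with $Jm\le d$ and $T\ge nJ^{1+q/2}$. For every algorithm there is an instance satisfying (1), with central $p$-th moments at most $1$, on which*
$$\mathbb ER(T)\ge\tfrac1{100}(nJ)^{1/q}\,T^{1/p}.$$
*If $J=1$, the features and payoff laws do not depend on $t$.*

**Proof of Theorem 3.** Write $K_d=\min\{K,d^{q/2}\}$ and $Q=(32q)^{q/2}$. We choose $n,m,J$ that satisfy the hypotheses of Lemma 4 and
$$n\ge\frac{K_d}{2Q},\qquad nJ\ge\frac{d\,K_d^{1-2/q}}{4Q}. \tag{11}$$

*Case $d^{q/2}\ge2Q$.* Take
$$n=\min\{K,\lfloor d^{q/2}/Q\rfloor\},\qquad m=\lceil16qn^{2/q}\rceil,\qquad J=\lfloor d/m\rfloor .$$
Then $n\ge2$, the first inequality of (11) holds, and Lemma 3 supplies the vectors. Since $m\le32qn^{2/q}\le d$, we have $J\ge1$ and $J\ge d/(64qn^{2/q})$. Using $Q^{2/q}=32q$,
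$$nJ\ge\frac d{64q}\Big(\frac{K_d}{2Q}\Big)^{1-2/q}\ge\frac{d\,K_d^{1-2/q}}{4Q}.$$
Finally, $nJ^{q/2}\le n(d/m)^{q/2}\le d^{q/2}$ and $J\le d$, so $T\ge nJ^{1+q/2}$.

*Case $d^{q/2}<2Q$.* Take $n=2$ and $m=J=1$, with the spread vectors $z_1=1$ and $z_2=-1$. Then (11) holds because $K_d\le dK_d^{1-2/q}\le d^{q/2}<2Q$.

In both cases $(4Q)^{1/q}\le2\sqrt{32q}\le12\sqrt q$. Lemma 4 and the second inequality of (11) give (i). Lemma 4 with the same vectors and $J=1$, together with the first inequality of (11), gives (ii). ∎

### 5.6 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Draw $2n$ independent uniform vectors from $\{\pm m^{-1/2}\}^m$. Khintchine's inequality states that a sum of $m$ independent random signs has $q$-th absolute moment at most $(qm)^{q/2}$ for $q\ge2$. So for $a\ne b$,
$$\mathbb E|z_a^\top z_b|^q\le(q/m)^{q/2}\le4^{-q}/n .$$
For each $a$, the sum $\sum_{b\ne a}|z_a^\top z_b|^q$ therefore has mean at most $2\cdot4^{-q}\le2^{-q}/2$. By Markov's inequality it is at most $2^{-q}$ with probability at least $1/2$. Some realization thus has at least $n$ indices with this property, and any $n$ of the corresponding vectors are spread. ∎

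**Proof of Lemma 4.** As in Abe et al. [2003], Chu et al. [2011] and Xue et al. [2020], we split time into blocks that use disjoint coordinates. Let
$$T_0=\lfloor T/J\rfloor\ge\frac T{2J},\qquad\alpha=\frac12\Big(\frac{nJ}{8T}\Big)^{1/q}\le\frac1{2\sqrt J},$$
and put $z_a=0$ for $n<a\le K$.

*The instance.* Reserve $J$ disjoint groups of $m$ coordinates. During the $j$-th block of $T_0$ rounds, the feature of arm $a$ equals $z_a$ on group $j$ and zero elsewhere. In any leftover rounds all features are zero.

Draw $i_1,\dots,i_J$ independently and uniformly from $\{1,\dots,n\}$. Let $\theta_*$ equal $\alpha z_{i_j}$ on group $j$ and zero outside the groups. Then $\|\theta_*\|=\alpha\sqrt J\le1$, and all means lie in $[-\frac12,\frac12]$.

An arm with mean $\mu\neq0$ pays $\mu/(2|\mu|)^q$ with probability $(2|\mu|)^q$, and $0$ otherwise. An arm with mean $0$ pays $0$. Since $q(p-1)=p$, the raw $p$-th moment is at most $2^{-p}$. By Minkowski's inequality, the central $p$-th moment is at most $(\frac12+|\mu|)^p\le1$.

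*The regret.* Fix a block $j$. Condition on the learner's internal randomness and on all payoffs before the block. The index $i_j$ is still uniform. Let $\bar a_1,\dots,\bar a_{T_0}$ be the arms that the learner would play in the block if every payoff in it were zero. This sequence does not depend on $i_j$.

The learner follows this sequence up to and including the first nonzero payoff. So the probability of seeing any nonzero payoff in the block is at most
$$\frac1n\sum_{b=1}^n\sum_{t=1}^{T_0}(2\alpha)^q\,|z_{\bar a_t}^\top z_b|^q\le\frac{2T_0(2\alpha)^q}{n}\le\frac14 .$$
In each round of the block, the learner therefore plays $i_j$ with probability at most $1/n+1/4\le3/4$. Arm $i_j$ has mean $\alpha$, and every other arm has mean at most $\alpha/2$. Averaged over $i_1,\dots,i_J$, the expected regret is at least
$$\frac{JT_0\,\alpha}{8}\ge\frac{T\alpha}{16}=\frac{(nJ)^{1/q}\,T^{1/p}}{32\cdot8^{1/q}}\ge\frac{(nJ)^{1/q}\,T^{1/p}}{100}.$$
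Some fixed choice of $i_1,\dots,i_J$ attains at least this average. ∎

## 6 Conclusion and Future Work

For $T\ge2d^{1+q/2}$, we determined the minimax regret of finite-armed SLB with heavy-tailed payoffs up to logarithmic factors, for both changing and fixed action sets. With changing action sets, the dependence on dimension moves from $d^{\frac{\epsilon}{1+\epsilon}}$ to $\sqrt d$ as $K$ grows from a constant to $d^{\frac{1+\epsilon}{2\epsilon}}$.

Two questions remain. The first is whether a polynomial-time algorithm attains the optimal rate throughout this range, since SupBDC does so only at its two ends. The second is the optimal power of $\log K$, which our bounds do not identify. For that reason the rate for exponentially large or infinite action sets is still open.
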